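# Nonconvex quadratic programming with $m$ ellipsoidal constraints: an $m^{-2/3}$ approximation bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an arbitrary quadratic function of $n$ variables over a bounded, strictly feasible intersection of $m$ convex quadratic constraints. We give a deterministic algorithm that uses polynomially many arithmetic operations and returns a $(1-\Omega(m^{-2/3}))$-minimizer. The implied constant is absolute; it does not depend on the dimension, the rank of the objective, or the position of the ellipsoids. This improves the bound $1-\Omega(m^{-2})$ of Fu, Luo and Ye. For concave objectives the bound becomes $1-\Omega(m^{-1/2})$. Under the exponential time hypothesis, no polynomial-time algorithm attains a fixed exponent smaller than $1/2$.

**Key words.** Nonconvex quadratic programming, ellipsoidal constraints, approximation bound, barrier function, determinant maximization

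## 1. Introduction

This paper concerns the problem

$$
(QP)\qquad
\begin{array}{ll}
\text{Minimize} & q(x):=\frac12x^TQx+c^Tx\\[2pt]
\text{Subject to} & x\in\mathcal F,
\end{array}
$$

where $Q\in\Re^{n\times n}$ is any symmetric matrix and

$$
\mathcal F:=\{x\in\Re^n:\ g_i(x):=d_i-c_i^Tx-\tfrac12x^TQ_ix\ge0,\ i=1,\dots,m\},\qquad Q_i\succeq0. \tag{1.1}
$$

The $Q_i$ may be singular, so polytopes are included. We assume that $\mathcal F$ is bounded and that all $g_i$ are positive at some point.

Write $\underline z$ and $\bar z$ for the least and greatest values of $q$ on $\mathcal F$. A point $x\in\mathcal F$ is an *$\epsilon$-minimizer* if

$$
q(x)-\underline z\le\epsilon(\bar z-\underline z).
$$

We call $1-\epsilon$ its *quality*.

Fu, Luo and Ye [5] obtained quality of order $1/m^2$ by minimizing $q$ over the Dikin ellipsoid at the analytic center. Zhang and Xia [18] corrected a radius in that analysis, replacing $m^2$ by $m^2+m$. Recently they recovered $1/m^2$ with a larger inscribed ellipsoid, and showed that this is exact for their method [19]. To our knowledge, it is the best published polynomial-time guarantee for (1.1) that depends on $m$ alone.

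More is known under extra assumptions. For a homogeneous objective and ellipsoids centered at the origin, Nemirovski, Roos and Terlaky [11] obtain a ratio of order $1/\log m$ by semidefinite relaxation. For different centers, Tseng [15] obtains $(1-\gamma)^2/(\sqrt m+\gamma)^2$, where $1-\gamma$ measures how deep a reference point lies in every ellipsoid. Hsia, Wang and Xu [8] improve the dependence of this ratio on $m$. However, $1-\gamma$ can be arbitrarily small even when $m=2$. Bienstock [4] solves the problem to arbitrary accuracy in polynomial time when $m$ is fixed. Inapproximability results go back to Bellare and Rogaway [2]; see Bhattiprolu [3] for a related norm maximization problem.

Our main result is a deterministic algorithm of quality $\Omega(m^{-2/3})$ for every instance of (QP) (Theorem 1, Section 3). Two further results put this exponent in context. If $Q\preceq0$, the quality improves to $\Omega(m^{-1/2})$ (Section 4). Under the exponential time hypothesis, quality $m^{-1/2+\epsilon}$ is unattainable in polynomial time for any fixed $\epsilon>0$ (Section 5). For indefinite objectives we do not close the gap between $1/2$ and $2/3$. Our constants are large, so for small $m$ one should also run the method of [19] and keep the better point.

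The algorithm has two stages. The first moves away from the analytic center until the barrier Hessian bounds $Q$ (Section 2). In the resulting metric, a difference of feasible points is a short vector plus an $\ell_1$-bounded combination of only $2m$ known vectors. The second stage uses this description to control $Q$ on all of $\mathcal F$ through a sequence of linear optimization problems.

Several tools are borrowed. Descent on a barrier-type potential within Dikin ellipsoids was used by Ye [17] to approximate KKT points. Estimating the range of a quadratic from a few of its values is a device of Vavasis [16]. Our determinant update is a regularized form of the classical one for D-optimal designs and ellipsoidal rounding [10], and is related to barycentric and volumetric spanners [1, 7].

As in [5], the upper bounds count real arithmetic operations, with roots allowed. Polynomial time means polynomial in $n$, $m$ and $\log(1/\delta)$, where $\mathcal F$ lies in a known ball and contains a ball $\delta$ times as large. The parameter $\delta$ enters only in finding a starting point. We do not carry out a rounding-error analysis. The lower bound is in the Turing model.

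## 2. The objective-dependent Dikin ellipsoids

Let $L(x):=-\sum_i\log g_i(x)$. At an interior point $x$, put

$$
a_i(x):=\frac{c_i+Q_ix}{g_i(x)},\qquad P(x):=\sum_{i=1}^m\frac{Q_i}{g_i(x)}.
$$

Then $\nabla L=\sum_ia_i$ and $H:=\nabla^2L=\sum_ia_ia_i^T+P$. The matrix $H$ is positive definite because $\mathcal F$ contains no line. We write $\|h\|_x^2:=h^TH(x)h$ and

$$
K:=\mathcal F-\mathcal F,\qquad w(u):=\max_{v\in K}|u^Tv|.
$$

We need three standard facts about this self-concordant barrier; see [12, Chapter 4] and [13].

- **(B1)** If $\|h\|_x\le1/2$, then $x+h$ is interior and $L(x+h)\le L(x)+\nabla L(x)^Th+\|h\|_x^2$.
- **(B2)** A point $x^0$ with $\nabla L(x^0)^TH(x^0)^{-1}\nabla L(x^0)\le1/16$ can be found in polynomial time (see also [5, Section 3]). It satisfies $L(x^0)\le\min L+1$.
- **(B3)** Starting from $x^0$, path following maximizes $u^Tx$ over $\mathcal F$ to within $w(u)/4$ in $O(\sqrt m\log 2m)$ Newton steps.

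Applying (B3) to $u$ and $-u$ gives $y^+,y^-\in\mathcal F$ such that

$$
w(u)\le2u^Tv,\qquad v:=y^+-y^-\in K. \tag{2.1}
$$

We call this a *linear solve* for $u$.

The first lemma is the slack computation behind the outer ellipsoids of [5, 18, 19].

**Lemma 1** *Let $x$ be interior, $y\in\mathcal F$, $h:=y-x$ and $U:=-\nabla L(x)^Th$. The numbers $s_i:=1-a_i(x)^Th$ are nonnegative and sum to $m+U$. Moreover,*

$$
h^TP(x)h\le2(m+U),\qquad \|h\|_x^2\le m+(m+U)^2.
$$

**Proof.** We have $0\le g_i(y)/g_i(x)=s_i-h^TQ_ih/(2g_i(x))$, so $s_i\ge0$. The formula for $\nabla L$ gives $\sum_is_i=m+U$. Summing the inequalities gives $h^TPh\le2\sum_is_i$. Hence

$$
\|h\|_x^2=\sum_i(1-s_i)^2+h^TPh\le m+\sum_is_i^2\le m+(m+U)^2.
$$

**Q.E.D.**

The algorithm maintains a finite set $\mathcal S\subset\mathcal F$ of *recorded* points, containing $x^0$. Its *spread* is

$$
\omega:=\max_{\mathcal S}q-\min_{\mathcal S}q.
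$$

If $\hat x$ is the best recorded point, then $\bar z-q(\hat x)\ge\omega$. It therefore suffices to make $\omega$ a large fraction of $\bar z-\underline z$.

The work is divided into *passes*. Each pass has a threshold $\theta>0$ and is *interrupted* as soon as recording a point makes $\omega>\theta$. Within a pass we may thus assume $\omega\le\theta$.

**Lemma 2** *Suppose $\omega\le\theta$.*

*(a) If $x$, $y$ and their midpoint are recorded, and $h=y-x$, then $|\nabla q(x)^Th|\le4\theta$ and $|h^TQh|\le8\theta$.*

*(b) If the four points $(x_i+y_j)/2$, $i,j\in\{1,2\}$, are recorded, then $|(x_1-x_2)^TQ(y_1-y_2)|\le8\theta$.*

**Proof.** Use the identities

$$
\begin{aligned}
\nabla q(x)^Th&=4q(\tfrac{x+y}2)-3q(x)-q(y),\\
h^TQh&=4q(x)+4q(y)-8q(\tfrac{x+y}2),\\
(x_1-x_2)^TQ(y_1-y_2)&=4\sum_{i,j}(-1)^{i+j}q(\tfrac{x_i+y_j}2).
\end{aligned}
$$

**Q.E.D.**

Each pass begins with a linear solve for $\nabla q(x^0)$. We record $y^+$, $y^-$ and their midpoints with $x^0$. Lemma 2(a) and (2.1) give $w(\nabla q(x^0))\le16\theta$. Expanding $q$ about $x^0$, we conclude that

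$$
\bar z-\underline z\le16\theta+\max_{v\in K}|v^TQv|. \tag{2.2}
$$

To bound the last term, we run the following procedure twice, with $\sigma=1$ and $\sigma=-1$. Put $\mu:=\theta/m$ and $\Psi:=\sigma q+\mu L$.

**The Barrier Descent Algorithm.** Start at $x=x^0$.

- **Step 1.** Record $x$. If $\sigma Q+4\mu H(x)\succeq0$, go to Step 2. Otherwise use symmetric elimination to find $h$ with $h^T(\sigma Q+4\mu H(x))h<0$. Choose its length and sign so that $\|h\|_x=1/2$ and $\nabla\Psi(x)^Th\le0$. Replace $x$ by $x+h$ and repeat Step 1.
- **Step 2.** Perform a linear solve for $u=-\nabla L(x)$. Record $y^+$ and $(x+y^+)/2$, and let $U:=u^T(y^+-x)$. If $U\le20m$, stop and return $x^\sigma:=x$. Otherwise replace $x$ by $x+(y^+-x)/(4U)$ and go to Step 1.

**Lemma 3** *Each run stops or is interrupted after $O(m)$ moves. If neither run is interrupted, we can compute a linear change of variables and vectors $b_1,\dots,b_{2m}$ such that, in the new variables,*

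$$
\|Q\|\le\beta:=2752\,\theta,\qquad \|b_i\|^2\le43m, \tag{2.3}
$$

*and every $v\in K$ has a representation*

$$
v=\sum_{i=1}^{2m}t_ib_i+e,\qquad \sum_i|t_i|\le1,\qquad \|e\|\le1. \tag{2.4}
$$

*Here $\|\cdot\|$ denotes the Euclidean norm or the spectral norm.*

**Proof.** By (B1), a move in Step 1 changes $\Psi$ by at most

$$
\tfrac12\sigma h^TQh+\mu/4\le-\mu/4.
$$

For a move in Step 2, let $h=y^+-x$ and $t=1/(4U)<1/(80m)$. Lemma 1 gives

$$
\|th\|_x^2\le\frac{m+(m+U)^2}{16U^2}\le\frac{442}{6400}<0.07.
$$

By (B1), the new point is interior and $L$ falls by at least $0.25-0.07=0.18$. By Lemma 2(a), $q$ changes in absolute value by at most $4\theta(t+t^2)\le5\theta t\le\mu/16$.

Thus every move lowers $\Psi$ by at least $\mu/10$. Until an interruption, (B2) shows that every recorded iterate satisfies $\Psi(x^0)-\Psi(x)\le\theta+\mu=(m+1)\mu$. This proves the bound on the number of moves.

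Suppose a run stops at $x$, and put $R:=43m$. Lemma 1 gives $u^T(y^--x)\ge-m$, so (2.1) yields $w(u)\le42m$. Hence $m+u^T(y-x)\le R$ for every $y\in\mathcal F$. Applying Lemma 1 to $y$ and $y'$, we obtain for $v=y-y'\in K$

$$
\sum_{i=1}^m|a_i(x)^Tv|\le2R,\qquad v^TP(x)v\le8R.
$$

Now add the Hessians at the two returned points, and write the sum as

$$
\bar H=\sum_{i=1}^{2m}a_ia_i^T+\bar P.
$$

For $v\in K$ we have $\sum_i|a_i^Tv|\le4R$ and $v^T\bar Pv\le16R$. The two tests in Step 1 give $-4\mu\bar H\preceq Q\preceq4\mu\bar H$.

Choose variables in which $\bar H=16RI$. Then $\|Q\|\le64\mu R=\beta$. Set

$$
b_i:=\frac{a_i}4,\qquad t_i:=\frac{a_i^Tv}{4R},\qquad e:=\frac{\bar Pv}{16R}.
$$

The identity $v=\bar Hv/(16R)$ is the representation in (2.4), and $\sum_i|t_i|\le1$. From $a_ia_i^T\preceq16RI$ we get $\|b_i\|^2\le R$. From $0\preceq\bar P\preceq16RI$ we get $\|\bar Pv\|^2\le16R\,v^T\bar Pv\le(16R)^2$, so $\|e\|\le1$. **Q.E.D.**

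## 3. The general ellipsoid-constrained QP problem

We continue the pass in the variables of Lemma 3. That lemma already gives $|v^TQv|=O(m\theta)$ on $K$. To do better, we collect vectors $v_j\in K$, each a difference of two known feasible points, and maintain

$$
\Sigma=\sum_jp_jv_jv_j^T,\qquad G=I+\alpha\Sigma,\qquad \alpha:=m^{2/3},
$$

where $p_j\ge0$ and $\sum_jp_j\le1$. Since $I=G^{-1}+\alpha\Sigma G^{-1}$, we have

$$
v^TQv=v^TQG^{-1}v+\alpha\,v^TQ\Sigma G^{-1}v. \tag{3.1}
$$

By (2.4), the first term is governed by the $2m$ directions $G^{-1}Qb_i$. The second is governed by the directions $Qv_j$ and $G^{-1}b_i$. The next procedure examines exactly these directions.

**The Determinant Algorithm.** Start with $\Sigma=0$, and put $\eta:=1/(12m)$.

- **Step 1.** Perform a linear solve for each of the $4m$ vectors $G^{-1}b_i$ and $G^{-1}Qb_i$.
- **Step 2.** If one of the returned differences $v$ satisfies $\alpha v^TG^{-1}v\ge12m$, add it to the collection, replace $\Sigma$ by $(1-\eta)\Sigma+\eta vv^T$, and go to Step 1.
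- **Step 3.** For each collected $v_j=x_1-x_2$, perform a linear solve for $Qv_j$ and record the four points $(x_i+y^\pm)/2$.

**Lemma 4** *Step 2 makes $O(n\log2m)$ updates.*

**Proof.** Let $T:=I-G^{-1}=\alpha\Sigma G^{-1}$. Then $0\preceq T\preceq I$ and $T\preceq\alpha\Sigma$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $b_1,\dots,b_{2m}$. By (2.4), $\|\Pi v_j\|\le1$. Since $I-\Pi$ has rank at most $2m$,

$$
\operatorname{tr}T\le2m+\alpha\operatorname{tr}(\Pi\Sigma\Pi)\le2m+\alpha\le3m. \tag{3.2}
$$

An update replaces $G$ by $G_1+\eta\alpha vv^T$, where $G_1:=G(I-\eta T)$ satisfies $0\prec G_1\preceq G$. The inequality $\log(1-s)\ge-2s$ on $[0,1/2]$ and (3.2) give

$$
\log\det G_1\ge\log\det G-2\eta\operatorname{tr}T\ge\log\det G-\tfrac12.
$$

Adding the rank-one term multiplies the determinant by

$$
1+\eta\alpha v^TG_1^{-1}v\ge1+\eta\alpha v^TG^{-1}v\ge2.
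$$

Thus $\log\det G$ grows by at least $\log2-1/2>1/6$. It starts at zero. It never exceeds $n\log(1+\alpha(\sqrt{43m}+1)^2)$, because (2.3) and (2.4) give $\|v_j\|\le\sqrt{43m}+1$. **Q.E.D.**

The estimate (3.2) is what allows the threshold in Step 2 to be of order $m$ rather than $n$.

**Lemma 5** *If the pass is not interrupted, then every $v\in K$ satisfies*

$$
|v^TQv|\le(54\beta+128\theta)\,m^{2/3}.
$$

**Proof.** Let $G$ be the final matrix. Let $b$ be one of the vectors $b_i$ or $Qb_i$, and let $v'$ be the difference returned for $G^{-1}b$. The test in Step 2 failed for $v'$. By (2.1), the Cauchy–Schwarz inequality and $G^{-1}\preceq I$,

$$
w(G^{-1}b)\le2b^TG^{-1}v'\le2\|b\|\sqrt{12m/\alpha}.
$$

Using (2.3), $m/\sqrt\alpha=\alpha$ and $2\sqrt{12\cdot43}<46$, we find

$$
w(G^{-1}b_i)\le46\alpha,\qquad w(G^{-1}Qb_i)\le46\alpha\beta. \tag{3.3}
$$

Fix any $v\in K$, and put $\rho:=v^TG^{-1}v$. Substituting (2.4) for one copy of $v$ gives

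$$
\rho=\sum_it_i(G^{-1}b_i)^Tv+e^TG^{-1}v\le46\alpha+\sqrt\rho.
$$

Since $\alpha\ge1$, this implies

$$
\rho\le64\alpha. \tag{3.4}
$$

The same substitution bounds the first term of (3.1):

$$
\begin{aligned}
|v^TQG^{-1}v|
&\le\sum_i|t_i|\,|(G^{-1}Qb_i)^Tv|+|(Qe)^TG^{-1}v|\\
&\le46\alpha\beta+\beta\sqrt\rho\le54\alpha\beta.
\end{aligned}
$$

For the second term, Step 3, Lemma 2(b) and (2.1) give $w(Qv_j)\le16\theta$ for every $j$. Therefore

$$
v^TQ\Sigma Qv=\sum_jp_j(v^TQv_j)^2\le(16\theta)^2.
$$

Also, $\alpha\Sigma\preceq G$ and (3.4) give $v^TG^{-1}\Sigma G^{-1}v\le\rho/\alpha\le64$. The Cauchy–Schwarz inequality for $\Sigma$ now yields

$$
\alpha|v^TQ\Sigma G^{-1}v|\le128\alpha\theta.
$$

Adding the two bounds completes the proof. **Q.E.D.**

It remains to choose the thresholds.

**Theorem 1** *Let the set (1.1) be bounded and strictly feasible, and let $q$ be any quadratic function. There is a deterministic polynomial-time algorithm that computes a*

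$$
\left(1-\frac1{Cm^{2/3}}\right)\text{-minimizer}
$$

*of $q$ over $\mathcal F$, with $C=3\cdot10^5$. After finding $x^0$, it uses $O(mn\log(2m)\log(2mn))$ linear solves and a number of further operations polynomial in $m$ and $n$.*

**Proof.** For $y\in\mathcal F$ and $h=y-x^0$, (B2) gives $-\nabla L(x^0)^Th\le\|h\|_{x^0}/4$. By Lemma 1, $\|h\|_{x^0}\le2m+\|h\|_{x^0}/4$. Hence $\|h\|_{x^0}\le3m$.

Compute a basis $h_1,\dots,h_n$ that is orthogonal for $H(x^0)$ and has $\|h_j\|_{x^0}=1/4$. Record $x^0$ and all points $x^0\pm h_j$ and $x^0+h_j+h_k$, including those with $j=k$. These points are feasible by (B1). If $\omega_0$ is their spread, first and second differences give

$$
|\nabla q(x^0)^Th_j|\le\omega_0/2,\qquad |h_j^TQh_k|\le2\omega_0.
$$

Every $y\in\mathcal F$ has the form $x^0+\sum_j\xi_jh_j$ with $\sum_j|\xi_j|\le12m\sqrt n$. Consequently

$$
\bar z-\underline z\le2(6m\sqrt n+144m^2n)\,\omega_0\le300m^2n\,\omega_0. \tag{3.5}
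$$

If $\omega_0=0$, then $q$ is constant and we return $x^0$.

Otherwise, start a pass with $\theta$ equal to twice the current spread. The pass consists of the linear solve leading to (2.2), the two barrier runs, and the Determinant Algorithm. After an interruption, keep all recorded points and start a new pass in the same way. Each interrupted pass more than doubles the spread, so (3.5) limits the number of passes to $O(\log2mn)$. Lemmas 3 and 4 then give the stated complexity.

At the end of the uninterrupted pass, $\theta\le2\omega$. By (2.2) and Lemma 5,

$$
\bar z-\underline z\le(54\cdot2752+144)\,m^{2/3}\theta\le Cm^{2/3}\omega. \tag{3.6}
$$

Return the best recorded point $\hat x$. It satisfies

$$
\bar z-q(\hat x)\ge\omega\ge\frac{\bar z-\underline z}{Cm^{2/3}},
$$

which is the assertion. **Q.E.D.**

Inequality (3.6) also supplies a computable lower bound on the global minimum, namely $\underline z\ge q(\hat x)-Cm^{2/3}\omega$.

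## 4. The concave QP problem

When $Q\preceq0$, the form $-Q$ obeys the Cauchy–Schwarz inequality, and the Determinant Algorithm is unnecessary.

**Theorem 2** *Under the assumptions of Theorem 1, suppose also that $Q\preceq0$. Then a $\bigl(1-1/(14000\sqrt m)\bigr)$-minimizer can be computed deterministically in polynomial time.*

**Proof.** Proceed as in Theorem 1, but replace the Determinant Algorithm by the following step. Let $W:=-Q$. For each $i$, perform a linear solve for $Wb_i$, obtaining $v_i=y^+-y^-$. Record $y^+$, $y^-$ and their midpoint.

In an uninterrupted pass, Lemma 2(a) gives $v_i^TWv_i\le8\theta$. Hence, by (2.1) and (2.3),

$$
w(Wb_i)\le2\sqrt{b_i^TWb_i}\sqrt{v_i^TWv_i}\le2\sqrt{43m\beta\cdot8\theta}\le1946\sqrt m\,\theta.
$$

For $v\in K$ and $\rho:=v^TWv$, the representation (2.4) gives

$$
\rho\le1946\sqrt m\,\theta+\sqrt{\beta\rho}\le1946\sqrt m\,\theta+\frac{\beta+\rho}2.
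$$

Thus $\rho\le6644\sqrt m\,\theta$. By (2.2) and $\theta\le2\omega$, we obtain $\bar z-\underline z\le14000\sqrt m\,\omega$. **Q.E.D.**

## 5. The polytope-constrained QP: a lower bound

The exponential time hypothesis [9] implies that 3SAT with $N$ variables cannot be decided in time $2^{o(N)}$. We show that, under this hypothesis, the exponent in Theorem 2 cannot be lowered, even when all constraints are linear.

Encoding an assignment by tables of polynomial values follows recent reductions for lattice problems; see Hair and Sahai [6] and the references there. The shifted sums below are suggested by Toeplitz hashing and by Roth's diagonal construction of rank-metric codes [14]. The symbols introduced in this section are local to it.

Fix an integer $k\ge3$ and a 3SAT formula with $N$ variables, where $N$ is large. Set $D:=\lceil\sqrt N\rceil$ and $t:=kD$, and choose a prime $s\in[D^k,2D^k]$. After adding unused variables, an assignment consists of $D$ blocks of $D$ bits each.

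For a block value $u\in\{0,1\}^D$, a vector $p\in\mathbb F_s^{t+D}$ and $1\le j\le D$, define

$$
f_u(X):=\sum_{l=1}^Du_lX^l,\qquad e_j(p,u):=\bigl(f_u(p_{j+1}),\dots,f_u(p_{j+t})\bigr)\in\mathbb F_s^t.
$$

We write $\mathbb E_p$ for the average over $p$.

Consider a nonnegative real array $y_j(p,\xi,u)$, where $\xi\in\mathbb F_s^t$, and a number $\lambda\ge0$. Put

$$
x_0(p,\xi):=\lambda\,\mathbf 1[\xi=0],\qquad x_j(p,\xi):=\sum_uy_j\bigl(p,\xi-e_j(p,u),u\bigr).
$$

For $0\le a\le t$, let $y_j^a(p,\xi_1,\dots,\xi_a,u)$ be the sum of $y_j$ over $\xi_{a+1},\dots,\xi_t$. We call $y$ a *flow of mass $\lambda$* if the following linear conditions hold for every $j$.

- **(F1)** $\sum_uy_j(p,\xi,u)=x_{j-1}(p,\xi)$ for all $p$ and $\xi$.
- **(F2)** For $1\le a\le t$, the array $y_j^a$ does not depend on $p_{j+a}$.

By (F1) and induction, $\sum_{\xi,u}y_j(p,\xi,u)=\lambda$ for all $j$ and $p$. A flow *respects* a literal in block $j$ if $y_j(p,\xi,u)=0$ whenever $u$ makes that literal false.

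An assignment $(u^1,\dots,u^D)$ defines a flow of mass one by

$$
y_j(p,\xi,u)=\mathbf 1\Bigl[u=u^j,\ \xi=\sum_{i<j}e_i(p,u^i)\Bigr]. \tag{5.1}
$$

Condition (F1) is immediate. Condition (F2) holds because the first $a$ coordinates of the sum involve only $p_1,\dots,p_{j+a-1}$.

**Lemma 6** *If flows $y$ and $y'$, of masses $\lambda$ and $\lambda'$, respect opposite literals, then*

$$
\mathbb E_p\sum_\xi x_D(p,\xi)\,x'_D(p,\xi)\le D(D/s)^t\lambda\lambda'.
$$

**Proof.** Let $\kappa_j:=\mathbb E_p\sum_\xi x_j(p,\xi)x'_j(p,\xi)$. For fixed $j$, define

$$
T_a(u,u'):=\mathbb E_p\sum_{\xi,\xi'\in\mathbb F_s^a}y_j^a(p,\xi,u)\,{y'}_j^{a}(p,\xi',u')\prod_{b=1}^a\mathbf 1\bigl[\xi_b+f_u(p_{j+b})=\xi'_b+f_{u'}(p_{j+b})\bigr].
$$

Then $\kappa_j=\sum_{u,u'}T_t(u,u')$ and $\sum_{u,u'}T_0(u,u')=\lambda\lambda'$.

Suppose $u\ne u'$. The polynomial $f_u-f_{u'}$ is nonconstant of degree at most $D$, so it takes each value at most $D$ times. By (F2), only the last indicator in $T_a$ depends on $p_{j+a}$. Averaging over that coordinate, and then summing over $\xi_a$ and $\xi'_a$, gives $T_a\le(D/s)T_{a-1}$. Thus the terms with $u\ne u'$ contribute at most $(D/s)^t\lambda\lambda'$ to $\kappa_j$.

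The terms with $u=u'$ contribute

$$
\mathbb E_p\sum_{\xi,u}y_j(p,\xi,u)\,y'_j(p,\xi,u).
$$

By (F1) and nonnegativity, this is at most $\kappa_{j-1}$. It is zero when block $j$ contains the variable of the two literals. Induction from that block to block $D$ proves the lemma. **Q.E.D.**

**Theorem 3** *Fix $\epsilon\in(0,1/2)$. Suppose a deterministic algorithm, polynomial in the input length, computes a $(1-m^{-1/2+\epsilon})$-minimizer of every rational concave quadratic over every full-dimensional polytope given by $m$ rational inequalities. Then 3SAT can be decided in time $2^{O(\sqrt N\log N)}$, contrary to the exponential time hypothesis.*

**Proof.** Take $k=\lceil2/\epsilon\rceil$. For each literal $\ell$, introduce a flow of variable mass $\lambda_\ell$ that respects $\ell$. Denote its final array $x_D$ by $x^\ell$. Introduce one more array $x(p,\xi)$, and impose entrywise

$$
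\lambda_\ell+\lambda_{\bar\ell}=1,\qquad x^\ell+x^{\bar\ell}=x,\qquad \sum_{\ell\in A}x^\ell\ge x\quad\text{for each clause }A.
$$

These conditions define a polytope. We may assume there are $O(N^3)$ clauses. For large $N$, the number of inequalities is then at most

$$
\bigl(2D^32^D+O(N^3)\bigr)s^{2t+D}\le\bar m:=s^{2(k+1)D}=2^{O(\sqrt N\log N)}.
$$

The whole description has size polynomial in $\bar m$. We use the concave objective $q=-F$, where

$$
F:=\mathbb E_p\sum_\xi x(p,\xi)^2.
$$

Suppose the formula is satisfiable. Take a satisfying assignment, give each true literal the flow (5.1), and give each false literal the zero flow. This defines a feasible point with $F=1$.

Suppose instead that it is unsatisfiable. Take any feasible point and fix an entry $(p,\xi)$. Assign each variable so that its true literal has $x^\ell\ge x/2$ at this entry. Some clause is violated, and its constraint gives a literal with $x/3\le x^\ell\le x/2$. For that literal, $x^\ell x^{\bar\ell}\ge\frac29x^2$.

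Now sum over the $D^2$ variables and over $\xi$, and average over $p$. Lemma 6, together with $\lambda_\ell\lambda_{\bar\ell}\le1/4$ and $D^t\le s^D$, gives

$$
F\le\tfrac98D^3(D/s)^t<s^{-(k-2)D}\le\bar m^{-1/2+\epsilon}. \tag{5.2}
$$

The last inequality holds because $2\epsilon(k+1)\ge3$.

By linear programming we can test whether the polytope is empty and find its affine hull. If it is empty, the formula is unsatisfiable. If it is a single point, evaluating $F$ decides the formula. Otherwise, parametrize the affine hull, drop the inequalities that become trivial, and apply the assumed algorithm. There are $m\le\bar m$ inequalities, and a constant term in the objective does not affect quality.

Since $F\ge0$, the returned point has $F\ge m^{-1/2+\epsilon}\max F$. For a satisfiable formula this is at least $\bar m^{-1/2+\epsilon}$. By (5.2), comparing the returned value with $s^{-(k-2)D}$ decides the formula in time polynomial in $\bar m$. **Q.E.D.**
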